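\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\gP}{\gtrsim_{\PP}}
\newcommand{\tv}{\rho_{TV}}
\newcommand{\hP}{\widehat{\Pi}}
\title{Approximate Bayesian Forecasting:\\ The Sharp Rate of Merging at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian forecasting averages a model's conditional predictive over draws produced by approximate Bayesian computation (ABC). One step ahead, the result is known to merge with the exact Bayesian predictive. We determine the order of the distance between the two predictives at every horizon. Consider a regular model with $k$ parameters, $T$ observations and summaries that lose some Fisher information, and let ABC keep the nearest $m$ of $N$ simulations. We prove that the total variation distance between the joint predictives for the next $h$ observations has exact order
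\[
\min\big\{1,\ \sqrt{h/T}+ha^{2}+a\sqrt{h/m}\,\big\},\qquad a=(m/N)^{1/k}\to0 .
\]
The same formula holds for a tolerance $a$. We obtain: i) a necessary and sufficient condition for merging; ii) a lower bound for every posterior approximation based on the same summaries; iii) the smallest simulation budget with which ABC attains that bound; and iv) exact constants at long horizons. The main tool is a Gaussian approximation with relative error that holds uniformly over all approximate posteriors. Every assumption is verified for an integer autoregression and a moving average model.
\end{abstract}

\noindent\emph{MSC2010 Subject Classification}: 62F15, 62F12, 62M20, 62B15

\section{Introduction}

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by simulation. Parameter values are kept when the summaries of the data they generate lie close to the observed summaries. Frazier, Maneesoonthorn, Martin and McCabe (2019), hereafter FMMM, studied forecasts built from these draws under the name approximate Bayesian forecasting (ABF). Their main result, Theorem 1, states that the approximate and exact one-step predictives merge in total variation when both posteriors are consistent. It gives no rate, does not account for the finite number of simulations, and concerns a single future observation. Merging in the original sense of Blackwell and Dubins (1962) concerns the whole future path.

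The method has since been developed by J\"arvenp\"a\"a and Corander (2023), Weerasinghe et al.\ (2023) and Wang and Nott (2026), and a variational counterpart of the merging theorem appears in Frazier et al.\ (2025). The closest quantitative results are for other posteriors. McLatchie et al.\ (2025) bound the one-step distance between a generalized Bayesian predictive and a plug-in predictive by the posterior concentration rate. Rizzelli et al.\ (2024) obtain higher-order one-step merging for empirical Bayes. Ohn (2026) bounds the cumulative one-step regret of a sequentially updated approximation by Wasserstein distances between posteriors. Polson and Zantedeschi (2026) find agreement between plug-in and Bayes forecasts of exchangeable binary data at horizons $o(\sqrt T)$. We know of no matching upper and lower bounds for ABF in terms of the sample size and the tuning constants, even one step ahead.

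This paper provides such bounds, and uses them to answer four questions. i) How far ahead do the two predictives merge? ii) How much of the discrepancy is forced by the summaries? iii) How many simulations are needed to remove the rest? iv) What is the limiting size of the discrepancy at long horizons? Merging holds exactly when the horizon is small relative to both $T$ and $a^{-2}$, where $a$ is the effective tolerance. The summaries force an error of order $\sqrt{h/T}$. With $k\ge2$ parameters, ABF attains this order one step ahead with $T^{(k+2)/4}$ simulations, and with no smaller order. The schedule in FMMM uses $T^{k/2}$.

Section 2 defines the algorithm and the predictives. Section 3 states the results and applies them to two examples from FMMM, and Section 4 discusses their scope. Formal assumptions and all proofs are in the Appendix.

\section{ABC Inference and Forecasting}

The data $\y=(y_1,\dots,y_T)'$ come from a process specified by conditional densities $p(y_t|\theta,y_1,\dots,y_{t-1})$, with $\theta\in\Theta\subset\R^k$ and true value $\theta_0$. The prior density is $p(\theta)$. The exact posterior is $\Pi[\cdot|\y]$, with mean $\bar\theta$.

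\subsection{ABC Inference}

Let $\eta$ be a summary with values in $\R^d$, defined for samples of every length. Simulate independent pairs $(\theta^i,\z^i)$, with $\theta^i$ from the prior and $\z^i$ a sample of length $T$ from the model at $\theta^i$. We treat both usual selection rules, and attach to each an effective tolerance $a$.
\begin{itemize}
\item \emph{Tolerance rule.} Keep the first $m$ draws with $\|\eta(\z^i)-\eta(\y)\|\le\varepsilon$, where $\varepsilon>0$. Set $a=\varepsilon$.
\item \emph{Nearest-neighbour rule.} Among $N$ draws keep the $m$ with the smallest values of $\|\eta(\z^i)-\eta(\y)\|$, breaking ties at random. Set $a=(m/N)^{1/k}$.
\end{itemize}
Write $\hP$ for the empirical measure of the retained parameters and $\tilde\theta$ for its mean. Under the tolerance rule we allow $m=\infty$, meaning that $\hP$ is the ABC posterior itself. The tuning constants are deterministic sequences indexed by $T$. The only standing restriction on them is $a\to0$.

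\subsection{Forecasting Over a Horizon}

For $h\in\{1,2,\dots,\infty\}$, let $P^h_{\theta,\y}$ be the joint law of $(Y_{T+1},\dots,Y_{T+h})$ given $\theta$ and $\y$. For a probability measure $\mu$ on $\Theta$, define
\[
P^h_{\y}=\int P^h_{\theta,\y}\,d\Pi[\theta|\y],\qquad
G^h_{\y,\mu}=\int P^h_{\theta,\y}\,d\mu(\theta),\qquad
G^h_{\y}=G^h_{\y,\hP}.
\]
Thus $P^h_\y$ is the exact predictive and $G^h_\y$ is the ABF predictive. We compare them in the metric $\tv\{P,G\}=\sup_A|P(A)-G(A)|$. The theorem of FMMM concerns $h=1$ and $m=\infty$.

Throughout, $\PP$ is the joint law of the process under $\theta_0$ and of the algorithm's random numbers, and $T\to\infty$. We write $X_T\gP r_T$ if $\lim_{\delta\downarrow0}\limsup_T\PP(X_T\le\delta r_T)=0$. If also $X_T=\OP(r_T)$, we write $X_T\asymp_\PP r_T$.

\section{Accuracy of ABF at Every Horizon}

\subsection{Existing Asymptotic Results and Regularity}

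Frazier et al.\ (2018) show that, for tolerances much larger than $T^{-1/2}$, the rescaled ABC posterior is asymptotically uniform on an ellipsoid. They also show that its mean remains asymptotically normal and unbiased when $\varepsilon=o(T^{-1/4})$. Li and Fearnhead (2018) study the Monte Carlo error of this mean, and Barber et al.\ (2015) obtain a bias of order $\varepsilon^2$ at fixed $T$. Lemma \ref{abc} gives a quantitative version of these facts that covers every tolerance and both selection rules. It requires no density or central limit theorem for the summaries.

The Appendix states four assumptions. Assumption \ref{a1} requires identifying summaries with enough moments, and a conditional predictive that is smooth in $\theta$. Assumption \ref{a2} requires a long block of future observations to be locally asymptotically normal (LAN), with information $\I$. Assumption \ref{a3} says that the summaries lose some Fisher information. Assumption \ref{a4} is a non-degeneracy condition, used only for lower bounds at bounded horizons.

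These conditions are stronger than posterior consistency, but consistency alone does not give merging. Take $y_t=\theta t+e_t$ with independent standard normal errors, $\theta_0=0$ and a uniform prior on $[-1,1]$. Let $\eta$ be the least squares slope, $\varepsilon=T^{-1/2}$ and $m=\infty$. Both posteriors are consistent. The exact posterior concentrates at rate $T^{-3/2}$, so $P^1_\y$ tends to $\N(0,1)$. The ABC posterior is asymptotically uniform on $[-\varepsilon,\varepsilon]$, so $G^1_\y$ is spread over an interval with length of order $\sqrt T$. The distance tends to one. Some continuity of the conditional predictive, uniform in $T$, is therefore needed, and the proof in FMMM uses it implicitly.

\subsection{The Rate of Merging}

Define
\[
r_h=\min\big\{1,\ \sqrt{h/T}+ha^2+a\sqrt{h/m}\,\big\},\qquad r_\infty=1 .
\]

\begin{theorem}\label{main}
(i) Under Assumption \ref{a1}, $\ \sup_{h}\tv\{P^h_\y,G^h_\y\}/r_h=\OP(1)$.

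(ii) Under Assumptions \ref{a1}--\ref{a3}, for every sequence $h=h_T\to\infty$,
\begin{equation}\label{rate}
\tv\{P^h_\y,G^h_\y\}\asymp_\PP r_h .
\end{equation}
If Assumption \ref{a4} also holds, then \eqref{rate} holds for every sequence of horizons, including $h=1$.

(iii) Under Assumptions \ref{a1}--\ref{a3}, for every sequence of horizons, $\tv\{P^h_\y,G^h_\y\}=\oP(1)$ if and only if $h/T\to0$ and $ha^2\to0$.
\end{theorem}

The three terms in $r_h$ come from the summaries, the spread of the retained draws, and the Monte Carlo error of their mean. A bound through posterior concentration, of the kind in McLatchie et al.\ (2025), gives at best $T^{-1/2}+\varepsilon$ when $h=1$ and $m=\infty$. The true order is $T^{-1/2}+\varepsilon^2$. The ABC posterior can thus be too wide by a factor $T^{1/4}$ without changing the order of the one-step error. This accounts for the finding in FMMM that very different posteriors can give almost the same predictive. The agreement does not persist: at $\varepsilon=T^{-1/4}$, merging fails at horizon $\sqrt T$.

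Since the bound is two-sided, it determines the cost of the algorithm.

\begin{corollary}\label{cost}
Let Assumptions \ref{a1}--\ref{a4} hold, let $h=o(T)$, and use the nearest-neighbour rule. Some choice of $m=o(N)$ gives $\tv\{P^h_\y,G^h_\y\}=\OP(\sqrt{h/T})$ if and only if
\[
N\gtrsim T(hT)^{(k-2)/4}\quad(k\ge2),\qquad N\gtrsim\sqrt T\quad(k=1).
\]
One may take $m=\lceil\sqrt{T/h}\,\rceil$ if $k\ge2$, and $m=1$ if $k=1$. With the draws obtained for $h=1$, the plug-in predictive satisfies $\sup_{h<\infty}\sqrt{T/h}\;\tv\{P^h_\y,P^h_{\tilde\theta,\y}\}=\OP(1)$.
\end{corollary}

For $k\ge2$ the budget interpolates between $T^{(k+2)/4}$ at $h=1$ and $T^{k/2}$ as $h$ approaches $T$. The last statement shows that, on the smaller budget, it is better at long horizons to collapse the draws to their mean than to average over them.

\subsection{General Approximate Posteriors and Exact Constants}

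At long horizons, the distance between predictives reduces to a distance between smoothed posteriors. With $*$ denoting convolution, put
\[
\Gamma_h(\mu)=\tv\big\{\mu*\N(0,(h\I)^{-1}),\ \Pi[\cdot|\y]*\N(0,(h\I)^{-1})\big\}.
\]

\begin{theorem}\label{gauss}
Under Assumptions \ref{a1} and \ref{a2}, if $h\to\infty$ and $h=O(T)$, then
\[
\sup_\mu\frac{\big|\tv\{P^h_\y,G^h_{\y,\mu}\}-\Gamma_h(\mu)\big|}{\Gamma_h(\mu)+h/T}=\oP(1),
\]
where the supremum is over all probability measures on $\Theta$.
\end{theorem}

For measures concentrated within $O(h^{-1/2})$ of $\theta_0$, an \emph{absolute} error of $\oP(1)$ follows from the classical convergence of experiments (Le Cam and Yang, 2000). That gives no rate when both distances vanish. Theorem \ref{gauss} gives a relative error whenever $\Gamma_h(\mu)$ is at least of order $h/T$. It places no restriction on $\mu$, so it also covers variational and synthetic likelihood posteriors. Related lower bounds, for finite mixtures of product distributions, are the inverse bounds of Wei and Nguyen (2022).

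Call a random object \emph{summary-based} if it is a measurable function of $\eta(\y)$ and of independent random numbers whose law does not involve $\theta$.

\begin{corollary}\label{any}
Let Assumptions \ref{a1} and \ref{a2} hold, let $h\to\infty$, and let $\mu_T$ be random probability measures on $\Theta$.

(i) If $h=o(T)$, then $\tv\{P^h_\y,G^h_{\y,\mu_T}\}=\oP(1)$ if and only if $\mu_T\{\sqrt h\|\theta-\theta_0\|>\delta\}=\oP(1)$ for every $\delta>0$.

(ii) If Assumption \ref{a3} holds and $\mu_T$ is summary-based, then $\tv\{P^h_\y,G^h_{\y,\mu_T}\}\gP\min\{1,\sqrt{h/T}\}$.
\end{corollary}

Thus the first term in $r_h$ cannot be reduced by regression adjustment, a better sampler or a neural posterior estimator that uses the same summaries.

For the constants, let $B$ be the Jacobian at $\theta_0$ of the limit of the summaries, and let $\U$ be the uniform law on $\{x:\|Bx\|\le1\}$. Take $X\sim\U$ and $Z\sim\N(0,I_k)$ independent. The matrix $\E$ and the vector $S_T$ below are defined in Assumption \ref{a3}.

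\begin{corollary}\label{const}
Let Assumptions \ref{a1}--\ref{a3} hold, let $h\to\infty$, and use the tolerance rule with $m=\infty$. Write $\rho_h=\tv\{P^h_\y,G^h_\y\}$, and let $0<\kappa<\infty$.

(i) If $h=o(T)$ and $\varepsilon\ll(hT)^{-1/4}$, then $\rho_h=\{1+\oP(1)\}\sqrt{h/(2\pi)}\,\|\I^{1/2}(\tilde\theta-\bar\theta)\|$.

(ii) If $(hT)^{-1/4}\ll\varepsilon\ll h^{-1/2}$, then $\rho_h/(h\varepsilon^2)\to_\PP\frac14\EE|Z'AZ-\mathrm{tr}A|$, where $A=\I^{1/2}(B'B)^{-1}\I^{1/2}/(k+2)$.

(iii) If $h=o(T)$ and $h\varepsilon^2\to\kappa$, then $\rho_h$ converges in probability to the total variation distance between the laws of $Z$ and $Z+\sqrt\kappa\,\I^{1/2}X$.

(iv) Let $h/T\to\kappa$ and let $\E$ be nonsingular. Suppose that the law of $\sqrt T(\theta-\theta_0)-\E^{-1}S_T$ under $\hP$ converges weakly, in probability, to $\N(0,\E^{-1})$. Then, with $\xi\sim\N(0,\E^{-1}-\I^{-1})$,
\[
\rho_h\Rightarrow\tv\big\{\N(\xi,\E^{-1}+\kappa^{-1}\I^{-1}),\ \N(0,(1+\kappa^{-1})\I^{-1})\big\}.
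\]
\end{corollary}

\subsection{Proper Scoring Rules}

A standard argument turns these distances into forecast losses. Let $\mathbb M(G,P)$ be the expected score of $G$ under $P$, for a proper rule with values in $[0,1]$. Since $\mathbb M(G,G)\ge\mathbb M(P,G)$,
\[
0\le\mathbb M(P,P)-\mathbb M(G,P)\le2\tv\{P,G\}.
\]
Conversely, choose $A$ with $P(A)-G(A)=\tv\{P,G\}$. Pay a forecast $Q$ the indicator of $A$ if $Q(A)>G(A)$, and the constant $G(A)$ otherwise. This rule is proper and its loss equals $\tv\{P,G\}$. Hence, whenever \eqref{rate} holds, $r_h$ is the exact order of the worst loss from using ABF over such rules, with expectations taken under the exact predictive.

\subsection{Illustrations}\label{ex}

Appendix \ref{verify} verifies Assumptions \ref{a1}--\ref{a4} for the two examples in Section 3.4 of FMMM, with uniform priors and any interior $\theta_0$.

\subsubsection{Example: Integer Autoregression}
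Let $y_0=0$, and given the past let $y_t$ be the sum of independent Binomial$(y_{t-1},\varrho)$ and Poisson$(\lambda)$ variables. Take $(\varrho,\lambda)\in[0,\varrho_*]\times[0,10]$ with $\varrho_*<1$. The summaries are the sample mean and the sample autocovariances at lags 1, 2 and 3. Although these are discrete, \eqref{rate} holds at every horizon and every vanishing tolerance. The optimal budget has order $T$ for all $h=o(T)$.

\subsubsection{Example: Moving Average}
Let $y_t=e_t+\theta_1e_{t-1}+\theta_2e_{t-2}$, with independent $\N(0,\sigma^2)$ errors and $e_0=e_{-1}=0$. Take $(\theta_1,\theta_2,\sigma)\in[0,0.99]^2\times[0.1,3]$. The summaries are $T^{-1}\sum_{t>j}y_ty_{t-j}$ for $0\le j\le l$, with any fixed $l\ge2$. Again \eqref{rate} holds at every horizon. The optimal one-step budget has order $T^{5/4}$, against the order $T^{3/2}$ used in FMMM.

\section{Discussion}

In regular models, ABF reproduces the exact predictive until the horizon reaches the order $\min\{T,a^{-2}\}$, and no further. The limit $a^{-2}$ is computational and can be moved by further simulation. The limit $T$ is statistical and binds every posterior approximation based on the same inefficient summaries.

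The results hold in probability, for a correctly specified model of fixed dimension. The lower bounds exclude asymptotically sufficient summaries, for which merging can be faster. In a state space model, $P^h_{\theta,\y}$ corresponds to exact filtering. We have not treated particle error, nor verified the assumptions for the stochastic volatility models in FMMM.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electron. J. Stat.} 9, 80--105.

Biau, G., C\'erou, F. and Guyader, A. (2015). New insights into approximate Bayesian computation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 376--403.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33, 882--886.

Devroye, L. and Wagner, T. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8, 231--239.

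Frazier, D., Loaiza-Maya, R., Martin, G. and Koo, B. (2025). Loss-based variational Bayes prediction. \emph{J. Comput. Graph. Statist.} 34, 84--95.

Frazier, D., Maneesoonthorn, W., Martin, G. and McCabe, B. (2019). Approximate Bayesian forecasting. \emph{Int. J. Forecast.} 35, 521--539. arXiv:1712.07750.

Frazier, D., Martin, G., Robert, C. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.

J\"arvenp\"a\"a, M. and Corander, J. (2023). On predictive inference for intractable models via approximate Bayesian computation. \emph{Stat. Comput.} 33. arXiv:2203.12495.

Le Cam, L. and Yang, G. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika} 105, 285--299.

McLatchie, Y., Fong, E., Frazier, D. and Knoblauch, J. (2025). Predictive performance of power posteriors. \emph{Biometrika}. arXiv:2408.08806.

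Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123, 651--674.

Ohn, I. (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

Polson, N. and Zantedeschi, D. (2026). Martingale posterior predictive coherence: Hausdorff moment hierarchy. arXiv:2603.00661.

Rizzelli, S., Rousseau, J. and Petrone, S. (2024). Empirical Bayes in Bayesian learning: understanding a common practice. arXiv:2402.19036.

Stone, C. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, Y. and Nott, D. (2026). Learning the distance for ABC and localized neural posterior estimation. arXiv:2606.22981.

Weerasinghe, C., Loaiza-Maya, R., Martin, G. and Frazier, D. (2023). ABC-based forecasting in state space models. arXiv:2311.01021.

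Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. \emph{Ann. Statist.} 50. arXiv:2004.05542.
\par}

\appendix
\section{Proofs}

For a signed measure $\sigma$ write $\sigma\phi=\int\phi\,d\sigma$ and $\|\sigma\|_1=\sup_{|\phi|\le1}|\sigma\phi|$, so that $\tv\{P,G\}=\frac12\|P-G\|_1$. The letter $C$ denotes constants that may change from line to line. Suprema are handled in outer probability where necessary.

An $\OP$, $\oP$ or $\gP$ statement holds if every subsequence has a further subsequence along which it holds. We therefore assume that $m$, $h$, $Ta^2$, $h/T$ and $ha^2$ have limits in $[0,\infty]$, and that $m$ is either always finite or always infinite. For $T=0$, $P^h_{\theta,\y}$ means the unconditional law $P^h_\theta$ of the first $h$ observations.

\begin{assumption}\label{a1}
$\Theta$ is compact and convex, and contains an open ball $\Theta_0$ centred at $\theta_0$.

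(1) The prior density is bounded. On $\Theta_0$ it is Lipschitz and bounded away from zero.

(2) There is a continuous $b:\Theta\to\R^d$, twice continuously differentiable on $\Theta_0$, such that $b(\theta)\ne b(\theta_0)$ for $\theta\ne\theta_0$ and $B=\nabla b(\theta_0)$ has rank $k$. For some $q>k+2$,
\[
\sup_{n\ge1}\sup_{\theta\in\Theta}\int\|\sqrt n\{\eta-b(\theta)\}\|^q\,dP^n_\theta<\infty .
\]

(3) There are $K_T=K_T(\y)\ge1$, with $K_0<\infty$ and $K_T=\OP(1)$, such that the following holds. For all $T\ge0$, finite $h$ and measurable $|\phi|\le1$, the map $\theta\mapsto P^h_{\theta,\y}\phi$ is three times continuously differentiable on $\Theta_0$, and its $j$th derivative is bounded there by $K_Th^{j/2}$ for $j=1,2,3$.
\end{assumption}

\begin{assumption}\label{a2}
There is a positive definite $\I$ such that, for every sequence of finite horizons $h\to\infty$:

(1) There are vectors $\Delta^*_T$, whose conditional law given $\y$ converges weakly in probability to $\N(0,\I)$, such that for each $u\in\R^k$
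\[
\log\big(dP^h_{\theta_0+u/\sqrt h,\y}/dP^h_{\theta_0,\y}\big)=u'\Delta_T^*-\tfrac12u'\I u+\oP(1).
\]

(2) With $\eta$ computed from the future block, $\sup_{\theta\in\Theta}\sqrt h\int\|\eta-b(\theta)\|\,dP^h_{\theta,\y}=\OP(1)$.
\end{assumption}

\begin{assumption}\label{a3}
For each $u$, the log likelihood ratio of $\y$, at $\theta_0+u/\sqrt T$ against $\theta_0$, is $u'\Delta_T-\frac12u'\I u+\oP(1)$, where $\Delta_T\Rightarrow\N(0,\I)$. The summary is a function of a statistic $\eta^+(\y)$, possibly $\eta(\y)$ itself, whose log likelihood ratio is $u'S_T-\frac12u'\E u+\oP(1)$. Here $S_T$ is a function of $\eta^+(\y)$, $S_T\Rightarrow\N(0,\E)$, and $\E\ne\I$.
\end{assumption}

\begin{assumption}\label{a4}
There are a vector $v$ with $(\I-\E)\I^{-1}v\ne0$, a positive semi-definite matrix $H\ne0$, and functions $\phi_\y,\psi_\y$ of $y_{T+1}$ with supremum norms $\OP(1)$, such that at $\theta=\theta_0$
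\[
\nabla_\theta P^1_{\theta,\y}\phi_\y=v,\qquad\nabla_\theta P^1_{\theta,\y}\psi_\y=0,\qquad\nabla^2_\theta P^1_{\theta,\y}\psi_\y=H .
\]
\end{assumption}

Put $b_0=b(\theta_0)$. By compactness and Assumption \ref{a1}(2), there is $c_0>0$ such that, on all of $\Theta$,
\begin{equation}\label{bilip}
c_0\|\theta-\theta_0\|\le\|b(\theta)-b_0\|\le C\|\theta-\theta_0\|,\qquad
\|b(\theta)-b_0-B(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2 .
\end{equation}

\subsection{Lemmas}

\begin{lemma}\label{abc}
Let Assumption \ref{a1} hold.

(i) We have $\int\|\theta-\theta_0\|^2d\Pi[\theta|\y]=\OP(T^{-1})$, and
\[
\int\|\theta-\theta_0\|^2d\hP=\OP(T^{-1}+a^2),\qquad\|\tilde\theta-\theta_0\|=\OP(T^{-1/2}+a^2+a/\sqrt m).
\]

(ii) Given a $\sigma$-field $\mathcal G\supseteq\sigma(\y)$, the retained draws are independent with a common law $\Pi^\circ$. If $Ta^2\to\infty$, there is a $\mathcal G$-measurable $\varepsilon\asymp_\PP a$, equal to $a$ under the tolerance rule, such that the law $\Pi^*$ of $(\theta-\theta_0)/\varepsilon$ under $\Pi^\circ$ satisfies
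\[
\int(1+\|x\|^2)\,d|\Pi^*-\U|=\OP\big(a+1/(a\sqrt T)\big).
\]

(iii) Let $Ta^2\to\infty$. For positive semi-definite $H\ne0$, the smallest median of $\|H^{1/2}(\theta-\theta_0)\|$ under $\hP$ is $\gP a$. For $v\ne0$ and $m<\infty$, $|v'(\tilde\theta-\bar\theta)|\gP a/\sqrt m$.
\end{lemma}

\begin{proof}
For $M\ge1$ let $\Omega_M=\{\|\eta(\y)-b_0\|\le M/\sqrt T\}$. Then $\PP(\Omega_M^c)\le CM^{-q}$.

\emph{Step 1: a common form for the two rules.} Let $R_i=\|\eta(\z^i)-\eta(\y)\|$, with conditional distribution function $F$ given $\y$. Under the tolerance rule take $\mathcal G=\sigma(\y)$, so that $\Pi^\circ$ is the ABC posterior.

For the nearest-neighbour rule we condition on the first rejected rank, as in Biau et al.\ (2015). Let $W_i$ be the independent uniform variables that break ties, and put $U_i=F(R_i-)+W_i\{F(R_i)-F(R_i-)\}$. Given $\y$, the $U_i$ are independent uniform variables, and the rule keeps the $m$ smallest. The order statistic $\alpha=U_{(m+1)}$ is independent of $\y$. Since $\EE\alpha=(m+1)/(N+1)$ and $\EE\alpha^{-1}=N/m$, we have $\alpha\asymp_\PP a^k$. Given $\mathcal G=\sigma(\y,\alpha)$, the retained draws, in order of simulation, are independent. Each has the law of a draw accepted when its $U$ is below $\alpha$. Set $\varepsilon=\inf\{r:F(r)\ge\alpha\}$.

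Under either rule, $\Pi^\circ$ has density proportional to $w(\theta)p(\theta)$, where
\begin{equation}\label{w}
P^T_\theta\{\z:\|\eta(\z)-\eta(\y)\|<\varepsilon\}\le w(\theta)\le P^T_\theta\{\z:\|\eta(\z)-\eta(\y)\|\le\varepsilon\}.
\end{equation}

\emph{Step 2: a deterministic estimate.} Take any $\varepsilon>0$ and any $w$ satisfying \eqref{w}. Put $\gamma=\varepsilon+M/(\varepsilon\sqrt T)$, and set $wp=0$ outside $\Theta$. We claim that there are constants $\gamma_0\le1$ and $C$ such that, on $\Omega_M$ and for $\gamma\le\gamma_0$,
\begin{equation}\label{ell}
\int(1+\|x\|^2)\,\big|(wp)(\theta_0+\varepsilon x)-p(\theta_0)1\{\|Bx\|\le1\}\big|\,dx\le C\gamma .
\end{equation}
Write $\theta=\theta_0+\varepsilon x$ and $\xi=\sqrt T\|\eta(\z)-b(\theta)\|$. The ball $\|x\|\le4/c_0$ contains the ellipsoid. On this ball $|p(\theta)-p(\theta_0)|\le C\gamma$, and by \eqref{bilip} the quantity $\|\eta(\z)-\eta(\y)\|/\varepsilon$ is within $\gamma(\xi+C)$ of $\|Bx\|$. Chebyshev's inequality gives
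\[
|w(\theta)-1\{\|Bx\|\le1\}|\le\min\{1,\ C\gamma^2(\|Bx\|-1)^{-2}\},
\]
whose integral over the ball is at most $C\gamma$. Outside the ball, acceptance requires $\gamma\xi\ge c_0\|x\|-2\ge c_0\|x\|/2$, so $w(\theta)\le C(\gamma/\|x\|)^q$. As $q>k+2$, \eqref{ell} follows.

Let $\kappa_0=p(\theta_0)\mathrm{vol}\{\|Bx\|\le1\}$. After reducing $\gamma_0$, \eqref{ell} also gives
\begin{equation}\label{acc}
\kappa_0\varepsilon^k/2\le F(\varepsilon)\le2\kappa_0\varepsilon^k .
\end{equation}

\emph{Step 3: the case $Ta^2\to\infty$.} Under the nearest-neighbour rule, apply \eqref{acc} at the radii $\{\alpha/(4\kappa_0)\}^{1/k}$ and $(4\alpha/\kappa_0)^{1/k}$. With probability tending to one, $\varepsilon$ lies between them. So $\varepsilon\asymp_\PP a$ under either rule, and normalizing \eqref{ell} proves (ii). Since $\U$ has mean zero,
\begin{equation}\label{pop}
\int\|\theta-\theta_0\|^2d\Pi^\circ=\OP(T^{-1}+a^2),\qquad\Big\|\int(\theta-\theta_0)\,d\Pi^\circ\Big\|=\OP(T^{-1/2}+a^2).
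\end{equation}

\emph{Step 4: the exact posterior.} Let $\bar P=\int P^T_\theta p(\theta)d\theta$, and let $\delta>0$ be small. By Assumption \ref{a1}(3), $|P^T_\theta(A)-P^T_{\theta_0}(A)|\le K_0\delta$ when $\|\theta-\theta_0\|\le\delta/\sqrt T$. Averaging over this ball gives, for every event $A$,
\begin{equation}\label{transfer}
P^T_{\theta_0}(A)\le K_0\delta+C\delta^{-k}T^{k/2}\bar P(A).
\end{equation}
In particular $\bar P$-null sets are $\PP$-null, so both posteriors are defined almost surely. Moreover, by Markov's inequality, a statistic $X_T\ge0$ is $\OP(1)$ if $\bar P(X_T1_{\Omega_M})=O(T^{-k/2})$ for every $M$.

For fixed $L$, \eqref{bilip} and the moment bound give $P^T_\theta(\Omega_L)\le C_L\min\{1,(\sqrt T\|\theta-\theta_0\|)^{-q}\}$. Hence
\begin{equation}\label{mass}
T\int\|\theta-\theta_0\|^2P^T_\theta(\Omega_L)\,p(\theta)\,d\theta=O(T^{-k/2}).
\end{equation}
For $X_T=T\int\|\theta-\theta_0\|^2d\Pi[\theta|\y]$, the left side equals $\bar P(X_T1_{\Omega_L})$. This proves the first claim in (i).

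\emph{Step 5: the case $Ta^2=O(1)$.} Under the nearest-neighbour rule $\alpha=\OP(T^{-k/2})$, so we may condition on a value $\alpha\le MT^{-k/2}$. The bounds below are uniform in that value. By \eqref{acc}, under either rule there is $L$ such that $\varepsilon\le L/\sqrt T$ on $\Omega_M$ for large $T$.

Let $\mathsf M$ be the law of $\eta$ under $\bar P$. Let $g(s,s')$ be the probability of accepting a simulated summary $s'$ when $\eta(\y)=s$, divided by the overall acceptance probability at $s$. Then, for a constant $C_d$ depending only on $d$,
\begin{equation}\label{stone}
\int g(s,s')\,d\mathsf M(s)\le C_d\quad\text{for every }s' .
\end{equation}
This follows from the covering arguments of Devroye and Wagner (1980) and Stone (1977), which we recall.

For the tolerance rule, cover the ball of radius $\varepsilon$ about $s'$ by $5^d$ balls of radius $\varepsilon/2$. On such a ball $D$ we have $g(s,s')\le1/\mathsf M(D)$, so each contributes at most one.

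For the nearest-neighbour rule, $g\le1/\alpha$. The point $s=s'$ contributes at most one, since its acceptance probability is at most $\alpha/\mathsf M\{s'\}$. Cover $\R^d\setminus\{s'\}$ by finitely many cones with apex $s'$ and angular diameter below $\pi/3$. If $s$ lies in one of them and $g(s,s')>0$, the open ball about $s$ of radius $\|s-s'\|$ has mass below $\alpha$. That ball contains every point of the cone within distance $\|s-s'\|$ of $s'$. These truncated cones are nested, so the set of such $s$ has mass at most $\alpha$. Each cone therefore contributes at most one.

On $\Omega_M$, an accepted summary lies within $(M+L)/\sqrt T$ of $b_0$. For $X_T=T\int\|\theta-\theta_0\|^2d\Pi^\circ$, Fubini's theorem and \eqref{stone} give
\[
\bar P(X_T1_{\Omega_M})\le C_dT\int\|\theta-\theta_0\|^2P^T_\theta(\Omega_{M+L})\,p(\theta)\,d\theta .
\]
By \eqref{mass} and \eqref{transfer}, $X_T=\OP(1)$. So \eqref{pop} holds in this case too.

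\emph{Step 6: the retained draws.} Given $\mathcal G$, the measure $\hP$ has expectation $\Pi^\circ$, and the covariance of $\tilde\theta$ has trace at most $m^{-1}\int\|\theta-\theta_0\|^2d\Pi^\circ$. With \eqref{pop}, this completes (i).

By Markov's inequality and (ii), the median in (iii) is at most $\delta\varepsilon$ with probability at most $2\,\U\{\|H^{1/2}x\|\le\delta\}+o(1)$. The first term vanishes as $\delta\to0$.

Finally, pass to a subsequence along which the integral in (ii) tends to zero almost surely. Consider the conditional law, given $\mathcal G$, of $\sqrt m\,v'(\tilde\theta-\int\theta\,d\Pi^\circ)/\varepsilon$. If $m$ is constant, it converges to the law of $m^{-1/2}\sum_{i\le m}v'X_i$, with independent $X_i\sim\U$. If $m\to\infty$, (ii) gives Lindeberg's condition, and the limit is a non-degenerate normal law. Both limits are atomless, so the distribution functions converge uniformly, and all sufficiently short intervals have uniformly small limiting probability. Since $\bar\theta$ is $\mathcal G$-measurable, the last claim follows.
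\end{proof}

Let $\Phi_u=\N(u,I_k)$ and $\Phi\sigma=\int\Phi_u\,d\sigma(u)$. Let $\|\sigma\|_*$ be the supremum of $|\sigma f|$ over twice continuously differentiable $f$ on $\R^k$ whose derivatives of orders 0, 1 and 2 are bounded by one. For a probability measure $\mu$ on $\R^k$ and $c\in\R^k$, put
\[
D_c(\mu)=\Big\|\int(u-c)e^{-\|u-c\|^2/4}d\mu\Big\|+\int\big(1-e^{-\|u-c\|^2/4}\big)d\mu .
\]

\begin{lemma}\label{norms}
The quantities $D_c(\mu)$, $\|\mu-\delta_c\|_*$ and $\|\Phi(\mu-\delta_c)\|_1$ agree up to factors depending only on $k$.
\end{lemma}

\begin{proof}
Take $c=0$. The bounded functions $e^{-\|z\|^2/2}$ and $2ze^{-\|z\|^2/2}$ have $\Phi_u$-expectations $2^{-k/2}e^{-\|u\|^2/4}$ and $2^{-k/2}ue^{-\|u\|^2/4}$. Hence $D_0(\mu)\le C\|\Phi(\mu-\delta_0)\|_1$. For $|\phi|\le1$, the derivatives of $u\mapsto\Phi_u\phi$ up to order two are bounded by $C$, so $\|\Phi\sigma\|_1\le C\|\sigma\|_*$. Finally, every $f$ in the definition of $\|\cdot\|_*$ satisfies
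\[
|f(u)-f(0)-\nabla f(0)'ue^{-\|u\|^2/4}|\le C(1-e^{-\|u\|^2/4}),
\]
which gives $\|\mu-\delta_0\|_*\le CD_0(\mu)$.
\end{proof}

We apply this lemma in the \emph{local coordinates} $u=\sqrt h\,\I^{1/2}(\theta-\theta_0)$, using the same symbol for a measure and its image. In these coordinates let $\nu$ be the exact posterior, $c$ its mean, and $V=\int\|u\|^2d\nu$. By Lemma \ref{abc}, $\|c\|^2\le V=\OP(h/T)$. Taylor's theorem gives $\|\nu-\delta_c\|_*\le CV$, and $2\Gamma_h(\mu)=\|\Phi(\mu-\nu)\|_1$. So, for all $\mu$,
\begin{equation}\label{local}
C^{-1}\{D_c(\mu)+V\}\le\Gamma_h(\mu)+V\le C\{D_c(\mu)+V\},\qquad\|\mu-\nu\|_*\le C\{D_c(\mu)+V\}.
\end{equation}

The next lemma uses the classical arguments behind the Bernstein--von Mises and convolution theorems (van der Vaart, 1998, Chapters 8 and 10).

\begin{lemma}\label{conv}
Let Assumptions \ref{a1}--\ref{a3} hold.

(i) The exact posterior of $\sqrt T(\theta-\theta_0)$ is within $\oP(1)$ of $\N(\I^{-1}\Delta_T,\I^{-1})$ in total variation, and $\sqrt T(\bar\theta-\theta_0)=\I^{-1}\Delta_T+\oP(1)$.

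(ii) The pair $(S_T,\Delta_T-S_T)$ converges in law to independent $\N(0,\E)$ and $\N(0,\I-\E)$ vectors. If $\theta^*$ is summary-based and $(\I-\E)\I^{-1}v\ne0$, then $|v'(\theta^*-\bar\theta)|\gP T^{-1/2}$.
\end{lemma}

\begin{proof}
(i) Let $L_T(u)$ be the likelihood ratio of $\y$, and put $L_T^\circ(u)=\exp(u'\Delta_T-u'\I u/2)$. The variables $L_T(u)$ have mean at most one and converge in law to a variable of mean one, so they are uniformly integrable. Thus $\EE[|L_T(u)-L_T^\circ(u)|1\{\|\Delta_T\|\le M\}]\to0$, and this expectation is at most $1+e^{M\|u\|}$. By dominated convergence, $\int_{\|u\|\le R}|L_T-L_T^\circ|\,du=\oP(1)$ for every $R$. The posterior and the stated normal law, both conditioned on $\|u\|\le R$, therefore merge in total variation. Both unconditioned laws have second moments $\OP(1)$, the first by Lemma \ref{abc}. Letting $R\to\infty$ proves both claims.

(ii) Regard $X_T=\sqrt Tv'(\theta^*-\theta_0)$ as taking values in $[-\infty,\infty]$. Along a subsequence, $(X_T,S_T,\Delta_T)\Rightarrow(X,S,\Delta)$. The pair $(X_T,S_T)$ is a randomized function of $\y$, and also of $\eta^+(\y)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), its limit law under $\theta_0+u/\sqrt T$ is obtained by weighting with the limiting likelihood ratio of either experiment. Equating the two expressions,
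\[
\EE\big[e^{u'\Delta-u'\I u/2}\,\big|\,X,S\big]=e^{u'S-u'\E u/2}.
\]
This holds almost surely for all rational $u$, which determines the conditional moment generating function. So $\I-\E$ is positive semi-definite, and $\Delta-S\sim\N(0,\I-\E)$ is independent of $(X,S)$. By (i),
\[
\sqrt Tv'(\theta^*-\bar\theta)\Rightarrow(X-v'\I^{-1}S)-v'\I^{-1}(\Delta-S).
\]
The last term is an independent non-degenerate normal variable, so the limit is almost surely nonzero.
\end{proof}

\subsection{Theorem \ref{main}}

\begin{proof}
Write $\rho_h=\tv\{P^h_\y,G^h_\y\}$. It is nondecreasing in $h$, because shorter horizons are marginals of longer ones.

\smallskip\noindent\textbf{Part (i).} With probability tending to one, $\bar\theta$ lies in the ball concentric with $\Theta_0$ of half its radius. On this event, for $|\phi|\le1$, the function $f(\theta)=P^h_{\theta,\y}\phi$ satisfies
\[
|f(\theta)-f(\bar\theta)-\nabla f(\bar\theta)'(\theta-\bar\theta)|\le CK_Th\|\theta-\bar\theta\|^2\qquad(\theta\in\Theta).
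\]
On $\Theta_0$ this is Taylor's theorem. Outside $\Theta_0$ it holds because $\|\theta-\bar\theta\|$ is bounded below. Integrating, for every $\mu$ and every finite $h$,
\begin{equation}\label{upper}
\tv\{P^h_\y,G^h_{\y,\mu}\}\le CK_T\Big\{\sqrt h\,\Big\|\int\theta\,d\mu-\bar\theta\Big\|+h\int\|\theta-\bar\theta\|^2\,d(\mu+\Pi[\cdot|\y])\Big\}.
\end{equation}
Take $\mu=\hP$ and apply Lemma \ref{abc}(i). The result follows because $\rho_h\le1$, $\sqrt h\,a^2\le ha^2$, and $h/T\le\sqrt{h/T}$ whenever $r_h<1$.

\smallskip\noindent\textbf{Part (ii).} We use Theorem \ref{gauss}, whose proof below is independent of this one. Put $s^2=a^2+1/T$, and fix $v$ with $(\I-\E)\I^{-1}v\ne0$. Lemmas \ref{abc}(iii) and \ref{conv}(ii) give
\[
|v'(\tilde\theta-\bar\theta)|\gP T^{-1/2}+a/\sqrt m .
\]
When $Ta^2=O(1)$, the second term is absorbed by the first. If $hs^2\to0$, it therefore suffices to prove
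\begin{equation}\label{goal}
ha^2+\sqrt h\,|v'(\tilde\theta-\bar\theta)|\le\OP(1)\rho_h+\oP(r_h).
\end{equation}
Note that $h/T=o(r_h)$ in this situation.

\emph{Case 1: $h\to\infty$ and $hs^2\to0$.} Work in local coordinates. Theorem \ref{gauss} and \eqref{local} give $D_c(\hP)\le\OP(1)\rho_h+\OP(h/T)$.

Suppose $Ta^2\to\infty$. Then $\|c\|=\oP(\sqrt h\,a)$, so by Lemma \ref{abc}(iii) half the mass of $\hP$ lies at distance $\gP\sqrt h\,a$ from $c$. The second term of $D_c(\hP)$ is then $\gP ha^2$. If instead $Ta^2=O(1)$, then $ha^2=O(h/T)$. In both situations $ha^2$ is bounded by the right side of \eqref{goal}.

Since $x(1-e^{-x^2/4})\le Cx^2$ for $x\ge0$,
\[
\sqrt h\,\|\I^{1/2}(\tilde\theta-\bar\theta)\|\le D_c(\hP)+C\int\|u-c\|^2d\hP=D_c(\hP)+\OP(ha^2+h/T).
\]
This proves \eqref{goal}.

\emph{Case 2: $hs^2$ is bounded away from zero.} Here $r_h\asymp1$. If $\rho_h\gP1$ fails, then along a subsequence $\PP(\rho_h\le\delta_T)$ is bounded away from zero for some $\delta_T\downarrow0$. Put $h'=\lceil s^{-2}\max\{s,\sqrt{\delta_T}\}\rceil$. Then $h'\to\infty$, $h's^2\to0$, and eventually $h'\le h$. Case 1 gives $\rho_h\ge\rho_{h'}\gP h's^2\ge\sqrt{\delta_T}$, a contradiction.

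\emph{Case 3: $h$ is bounded and Assumption \ref{a4} holds.} Since $\rho_h\ge\rho_1$ and $r_h\le hr_1$, we may take $h=1$. Use the vector $v$ of Assumption \ref{a4}.

We first check that $\int\|\theta-\theta_0\|^3d\hP=\oP(r_1)$. If $Ta^2=O(1)$, the integral is $\OP(1/T)$ because $\Theta$ is bounded. Otherwise its expectation given $\mathcal G$ is at most $C\varepsilon^3+C\varepsilon^2\int\|x\|^2d|\Pi^*-\U|=\oP(a^2)$.

Now expand $P^1_{\theta,\y}\psi_\y$ to second order and $P^1_{\theta,\y}\phi_\y$ to first order at $\theta_0$. The remainder bounds extend to all of $\Theta$ as in Part (i). We obtain
\begin{align*}
(G^1_\y-P^1_\y)\psi_\y&=\tfrac12\int(\theta-\theta_0)'H(\theta-\theta_0)\,d\hP+\oP(r_1),\\
(G^1_\y-P^1_\y)\phi_\y&=v'(\tilde\theta-\bar\theta)+\OP(a^2+1/T).
\end{align*}
Both left sides are bounded in absolute value by $\OP(1)\rho_1$. If $Ta^2\to\infty$, the integral in the first line is $\gP a^2$ by Lemma \ref{abc}(iii). Otherwise $a^2=o(r_1)$. So $a^2\le\OP(1)\rho_1+\oP(r_1)$, and the second line gives \eqref{goal}.

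\smallskip\noindent\textbf{Part (iii).} We have $r_h\to0$ if and only if $hs^2\to0$, and then Part (i) gives merging. Otherwise $hs^2$ is bounded away from zero along a subsequence, and Case 2 rules merging out.
\end{proof}

\subsection{Theorem \ref{gauss}}

\begin{proof}
Work in local coordinates. Write $Q_u=P^h_{\theta,\y}$ and $Q\sigma=\int Q_u\,d\sigma(u)$. We must compare $\|Q(\mu-\nu)\|_1$ with $\|\Phi(\mu-\nu)\|_1$. The idea is to replace $\mu-\nu$ by a smoothed measure whose total mass is at most a multiple of $\Gamma_h(\mu)+V$. An absolute error bound for that measure is then a relative error bound for the original one.

\emph{Step 1: absolute error on bounded sets.} For fixed $R$, let $\delta_T(R)$ be the supremum of $\big|\|Q\tau\|_1-\|\Phi\tau\|_1\big|$ over signed measures $\tau$ on $\{\|u\|\le R\}$ with $\|\tau\|_1\le1$. We claim that $\delta_T(R)=\oP(1)$.

The maps $u\mapsto Q_u$ and $u\mapsto\Phi_u$ are Lipschitz in $\|\cdot\|_1$ on this ball, with constants $\OP(1)$. So it suffices to treat measures on a fixed finite net. By compactness of the set of coefficients, it then suffices to treat a single $\tau=\sum_i\tau_i\delta_{u_i}$. By Assumption \ref{a2}(1), along a subsequence and almost surely in $\y$, the law of $(dQ_{u_i}/dQ_0)_i$ under $Q_0$ converges to that of $(d\Phi_{u_i}/d\Phi_0)_i$ under $\Phi_0$. The limits have mean one. Hence the ratios are uniformly integrable, and the parts of $Q_{u_i}$ singular to $Q_0$ have vanishing mass. Therefore
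\[
\|Q\tau\|_1=Q_0\Big|\sum_i\tau_i\frac{dQ_{u_i}}{dQ_0}\Big|+o(1)\to\|\Phi\tau\|_1 .
\]

From now on fix $K$, and work on the event where $K_T$, $V$, $VT/h$ and the supremum in Assumption \ref{a2}(2) are all at most $K$. Since $h=O(T)$, the lower limit of its probability tends to one as $K\to\infty$. Constants $C$ may depend on $K$, but not on $\mu$, $T$, or the parameters $r$, $J$ and $t$ below.

\emph{Step 2: distant parts add.} By \eqref{bilip}, $c_1\|u\|\le\sqrt h\|b(\theta)-b_0\|\le c_2\|u\|$ for constants $0<c_1\le c_2$. Put $L=4c_2/c_1$. For $r\ge1$, let $A$ be the event $\{\sqrt h\|\eta-b_0\|\le3c_2r\}$, with $\eta$ computed from the future block. By Markov's inequality, $Q_u(A^c)\le C/r$ if $\|u\|\le2r$, and $Q_u(A)\le C/r$ if $\|u\|>Lr$. So, for signed measures $\tau_1$ on $\{\|u\|\le2r\}$ and $\tau_2$ on $\{\|u\|>Lr\}$,
\begin{equation}\label{add}
\begin{split}
0\le\|Q\tau_1\|_1+\|Q\tau_2\|_1-\|Q(\tau_1+\tau_2)\|_1&\le2|Q\tau_1|(A^c)+2|Q\tau_2|(A)\\
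&\le C(\|\tau_1\|_1+\|\tau_2\|_1)/r .
\end{split}
\end{equation}
The same holds for $\Phi$, with $A=\{\|z\|\le3r\}$.

\emph{Step 3: splitting the measure.} Fix $\mu$, put $D=D_c(\mu)+V$, and take an integer $J\ge1+\sqrt K$. If $\|u\|>J$ then $\|u-c\|\ge1$, so $\mu\{\|u\|>J\}\le CD$. One of the $J$ disjoint shells $\{JL^j<\|u\|\le JL^{j+1}\}$, $0\le j<J$, therefore has $\mu$-mass at most $CD/J$. Let $r$ be its inner radius, so that $J\le r$ and $2r\le JL^J$. Write
\[
\mu-\nu=\sigma+\tau_2+\omega,
\]
where $\sigma$ is the restriction of $\mu-\nu$ to $\{\|u\|\le r\}$, and $\tau_2$ is the restriction of $\mu$ to $\{\|u\|>Lr\}$. Then $\|\omega\|_1\le CD/J+V/J^2\le CD/J$ and $\|\tau_2\|_1\le CD$. By \eqref{local}, $\|\sigma\|_*\le CD$.

\emph{Step 4: smoothing.} Let $\zeta$ be a smooth symmetric probability density supported in the unit ball. For $0<t<1$ put $\zeta_t=t^{-k}\zeta(\cdot/t)$ and $\tau_1=\sigma*\zeta_t$. If $|g|\le1$, the derivatives of $g*\zeta_t$ up to order two are bounded by $Ct^{-2}$. Hence
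\[
\|\tau_1\|_1\le Ct^{-2}\|\sigma\|_*\le Ct^{-2}D .
\]

Take $T$ so large that the image of $\Theta_0$ contains $\{\|u\|\le JL^J+2\}$. For $|\phi|\le1$, let $f(u)$ be $Q_u\phi$ multiplied by a smooth cutoff that equals one for $\|u\|\le r+1$ and zero for $\|u\|\ge r+2$. By Assumption \ref{a1}(3), the derivatives of $f$ up to order three are bounded by $C$. So those of $f-f*\zeta_t$ up to order two are bounded by $Ct$. Since $Q(\sigma-\tau_1)\phi=\sigma(f-f*\zeta_t)$,
\[
\|Q(\sigma-\tau_1)\|_1\le CtD .
\]
The same holds for $\Phi$.

\emph{Step 5: conclusion.} As $\tau_2\ge0$, we have $\|Q\tau_2\|_1=\|\Phi\tau_2\|_1$. Discard $\omega$, replace $\sigma$ by $\tau_1$, apply \eqref{add}, and then apply Step 1 to $\tau_1$. This gives
\[
\big|\|Q(\mu-\nu)\|_1-\|\Phi(\mu-\nu)\|_1\big|\le CD\big\{t+t^{-2}J^{-1}+t^{-2}\delta_T(JL^J)\big\}.
\]
By \eqref{local}, $D\le C\{\Gamma_h(\mu)+h/T\}$, and the factor in braces does not depend on $\mu$. Let $T\to\infty$, then $J\to\infty$, then $t\to0$, and finally $K\to\infty$.
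\end{proof}

\subsection{Corollaries \ref{cost}--\ref{const}}

\begin{proof}[Proof of Corollary \ref{cost}]
By \eqref{rate}, the stated rate holds if and only if $a\lesssim(hT)^{-1/4}$ and $m\gtrsim Ta^2$. For $k\ge2$ these imply $N=ma^{-k}\gtrsim Ta^{2-k}\gtrsim T(hT)^{(k-2)/4}$. For $k=1$ they imply $N=m/a\ge\sqrt m/a\gtrsim\sqrt T$. Conversely, substitution shows that the stated $m$ satisfies both conditions when $N$ obeys the bound. With the choices for $h=1$, Lemma \ref{abc}(i) gives $\|\tilde\theta-\bar\theta\|=\OP(T^{-1/2})$. Apply \eqref{upper} with $\mu=\delta_{\tilde\theta}$ for $h\le T$, and $\tv\le1$ for $h>T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{any}]
(i) Here $V$ and $c$ are $\oP(1)$. By Theorem \ref{gauss} and \eqref{local}, merging is equivalent to $D_c(\mu_T)=\oP(1)$. This is equivalent to the stated concentration.

(ii) First let $h=o(T)$. In a fixed countable dense subset of $\R^k$, let $c^*$ be the first point at which $\|\Phi(\mu_T-\delta_{c^*})\|_1$ is within $h/T$ of its infimum over $\R^k$. Then $c^*$ is summary-based, so $\|c^*-c\|\gP\sqrt{h/T}$ by Lemma \ref{conv}(ii). By the triangle inequality,
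\[
C^{-1}\min\{1,\|c^*-c\|\}\le\|\Phi_{c^*}-\Phi_c\|_1\le2\|\Phi(\mu_T-\delta_c)\|_1+h/T\le4\Gamma_h(\mu_T)+\OP(h/T).
\]
Theorem \ref{gauss} gives the claim. If $h/T$ is bounded away from zero, repeat Case 2 in the proof of Theorem \ref{main} with $s^2=1/T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{const}]
In each case it suffices, by Theorem \ref{gauss}, to evaluate $\Gamma_h(\hP)$.

(i) Let $\tilde c$ be the mean of $\hP$ in local coordinates. Replacing $\hP$ and $\nu$ by $\delta_{\tilde c}$ and $\delta_c$ changes $\Gamma_h$ by $\OP(h\varepsilon^2+h/T)=\oP(\sqrt{h/T})$. Lemmas \ref{abc} and \ref{conv} give $\|\tilde c-c\|\asymp_\PP\sqrt{h/T}$. Finally, $\tv\{\Phi_{\tilde c},\Phi_c\}\sim\|\tilde c-c\|/\sqrt{2\pi}$ as $\|\tilde c-c\|\to0$.

(ii) The conditions imply $h=o(T)$, $T\varepsilon^2\to\infty$ and $\sqrt{h/T}=o(h\varepsilon^2)$. So we may replace $\nu$ by $\delta_0$. The density of $\Phi_u-\Phi_0$ with respect to $\Phi_0$ is
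\[
u'z+\tfrac12\{(u'z)^2-\|u\|^2\},
\]
up to a remainder with $L^1(\Phi_0)$ norm at most $C\min\{\|u\|^2,\|u\|^3\}$. By Lemma \ref{abc}, the linear term and the remainder integrate under $\hP$ to $\oP(h\varepsilon^2)$. Also $\int uu'\,d\hP=h\varepsilon^2\{A+\oP(1)\}$, because $\U$ has covariance $(B'B)^{-1}/(k+2)$.

(iii) In local coordinates, $\nu$ converges weakly in probability to $\delta_0$, and $\hP$ to the law of $\sqrt\kappa\,\I^{1/2}X$. Gaussian convolution turns weak convergence into convergence in total variation.

(iv) Use the coordinates $\sqrt T(\theta-\theta_0)-\I^{-1}\Delta_T$, in which the smoothing covariance tends to $\kappa^{-1}\I^{-1}$. Argue as in (iii), using Lemma \ref{conv}(i). By Lemma \ref{conv}(ii), $\E^{-1}S_T-\I^{-1}\Delta_T\Rightarrow\N(0,\E^{-1}-\I^{-1})$.
\end{proof}

\subsection{The Assumptions in the INAR(1) and MA(2) Examples}\label{verify}

Assumption \ref{a1}(1) is immediate. Take $\Theta_0$ with closure in the interior of $\Theta$, and put $\ell_t(\theta)=\log p(y_t|\theta,y_1,\dots,y_{t-1})$. Assumption \ref{a1}(3) follows from a bound on single observations.

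\medskip\noindent\textbf{[S]} The densities can be differentiated three times under the integral sign. For $t>T$, $\theta\in\Theta_0$ and $j=1,2,3$, the $L^3(P^\infty_{\theta,\y})$ norm of $\nabla^j\ell_t(\theta)$ is at most $M_T$, where $M_0<\infty$ and $M_T=\OP(1)$.

\medskip
Indeed, let $\ell=\sum_{t=T+1}^{T+h}\ell_t$. The scores are martingale differences, so Burkholder's inequality bounds the $L^3$ norm of $\nabla\ell$ by $CM_T\sqrt h$. The $L^3$ norms of $\nabla^2\ell$ and $\nabla^3\ell$ are at most $M_Th$. The first three derivatives of $e^\ell$, divided by $e^\ell$, are bounded by
\[
\|\nabla\ell\|,\qquad\|\nabla\ell\|^2+\|\nabla^2\ell\|,\qquad\|\nabla\ell\|^3+3\|\nabla\ell\|\|\nabla^2\ell\|+\|\nabla^3\ell\| .
\]
H\"older's inequality gives Assumption \ref{a1}(3) with $K_T=C(1+M_T)^3$. In the examples, Poisson and Gaussian tails justify differentiation under the integral sign.

\subsubsection{INAR(1)}

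\emph{Assumptions \ref{a1} and \ref{a2}.} The transition probabilities are
\[
p(j|i)=e^{-\lambda}\sum_{s=0}^{\min\{i,j\}}\binom is\varrho^s(1-\varrho)^{i-s}\frac{\lambda^{j-s}}{(j-s)!}.
\]
On $\Theta_0$, the $n$th derivatives of each summand are at most $C(1+i+j)^n$ times that summand. So $\|\nabla^n\ell_t\|\le C(1+y_{t-1}+y_t)^n$ for $n\le3$. Given $y_T$, the variable $Y_{T+n}$ is the sum of independent Binomial$(y_T,\varrho^n)$ and Poisson$(\lambda(1-\varrho^n)/(1-\varrho))$ variables. Its moments are bounded by polynomials in $y_T$, uniformly in $n$ and $\theta$. Since $y_T=\OP(1)$, [S] follows.

For each fixed initial state, Taylor's theorem, the ergodic theorem and the martingale central limit theorem give the LAN expansion. The central sequence is the normalized score, and $\I$ is the stationary covariance of $\nabla\ell_t(\theta_0)$. We check below that $\I$ is positive definite. As $y_T$ is tight and integer-valued, this gives Assumption \ref{a2}(1), and also the expansion for $\y$ in Assumption \ref{a3}.

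The limit of the summaries is $b(\theta)=\lambda(1-\varrho)^{-1}(1,\varrho,\varrho^2,\varrho^3)'$. It identifies $\theta_0$, and $B$ has rank two. Let $g_t$ be $Y_t$, or $Y_tY_{t-l}$ with $l\le3$. For $j\ge3$, the conditional law above shows that $\EE_\theta[g_t|Y_0,\dots,Y_{t-j}]$ is within $C\varrho_*^j(1+Y_{t-j}^2)$ of the stationary mean. Write $g_t$, less its mean, as the sum over $j\ge0$ of the differences of successive conditional expectations. From initial state $i$, the $j$th difference has $L^p$ norm at most $C_p\varrho_*^j(1+i^2)$ for every $p\ge2$. Apply Burkholder's inequality in $t$ and sum over $j$. An average of $n$ consecutive $g_t$ is then within $C_p(1+i^2)/\sqrt n$ of the stationary mean in $L^p$. The summaries are polynomials in such averages, up to edge terms of order $1/n$. H\"older's inequality gives Assumptions \ref{a1}(2) and \ref{a2}(2).

\emph{Assumption \ref{a3}.} Consider the two words
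\[
w_1=(0,0,0,1,2,0,0,0,1,0,0,0,0),\qquad w_2=(0,0,0,1,1,0,0,0,1,1,0,0,0).
\]
Cut the sample into consecutive blocks of length 13. Let $\eta^+(\y)$ be the sample with every block equal to $w_1$ or $w_2$ replaced by one common symbol. Both words begin and end with three zeros, have sum 4, and have lagged product sums $2,0,0$ at lags $1,2,3$. Exchanging them leaves $\eta$ unchanged, so $\eta$ is a function of $\eta^+$.

Put $\beta=\lambda(1-\varrho)$ and $x=\varrho/\beta$. By the Markov property, given $\eta^+$ the erased labels are independent, with odds
\[
\frac{\beta^3(\varrho+\beta/2)}{\beta^2(\varrho+\beta)^2}=\frac{x+1/2}{(x+1)^2}
\]
in favour of $w_1$. The derivative in $x$ is $-x/(x+1)^3\ne0$. By the ergodic theorem, the number of erased blocks divided by $T$ has a positive limit.

The conditional log likelihood ratio of these Bernoulli labels is therefore $u'\Delta_T^\circ-\frac12u'\mathcal Ju+\oP(1)$, where $\Delta_T^\circ$ is their normalized score. Here $\mathcal J$ is a positive multiple of $gg'$, with
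\[
g=\nabla\log x=\big(1/\{\varrho(1-\varrho)\},\,-1/\lambda\big)'
\]
evaluated at $\theta_0$. The conditional law of $\Delta_T^\circ$ given $\eta^+$ tends to $\N(0,\mathcal J)$. Subtracting from the full expansion gives the expansion for $\eta^+$, with $S_T=\Delta_T-\Delta_T^\circ$ and $\E=\I-\mathcal J\ne\I$. The vector $S_T$ is the normalized score of $\eta^+$, so it is asymptotically independent of $\Delta_T^\circ$. Dividing characteristic functions gives $S_T\Rightarrow\N(0,\E)$.

\emph{Assumption \ref{a4}.} The generating function of $p(\cdot|i)$ at $1+z$ is $(1+\varrho z)^ie^{\lambda z}$. Its derivatives $\partial_\lambda$, $\partial_\varrho$, $\partial^2_\varrho$, $\partial_\varrho\partial_\lambda$ and $\partial^2_\lambda$, divided by the function itself, are
\[
z,\qquad\frac{iz}{1+\varrho z},\qquad\frac{i(i-1)z^2}{(1+\varrho z)^2},\qquad\frac{iz^2}{1+\varrho z},\qquad z^2 .
\]
Letting $z\to\infty$ shows that the first is not a multiple of the second, and that the last is not in the span of the other four. For $i\ge1$ the first two are thus linearly independent, so $\I$ is positive definite. For every $i$, the Hahn--Banach theorem in $\ell^1$ gives bounded $\phi$ and $\psi$ satisfying the three identities with $v=(0,1)'$ and $H=vv'$. Their norms at $i=y_T$ are $\OP(1)$ by tightness.

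It remains to show that $g'\I^{-1}v\ne0$. The score for $\lambda$ is $p(j-1|i)/p(j|i)-1$. It is nondecreasing in $j$, because $p(\cdot|i)$ is a convolution of log-concave sequences. Since $p(\cdot|i)$ is stochastically nondecreasing in $\varrho$, we get $\I_{12}\ge0$. Therefore $g'\I^{-1}v=(g_2\I_{11}-g_1\I_{12})/\det\I<0$.

\subsubsection{MA(2)}

\emph{Assumptions \ref{a1} and \ref{a2}.} For $\theta\in\Theta$, the polynomial $\chi(z)=\sigma(1+\theta_1z+\theta_2z^2)$ has no zero in the closed unit disc. By compactness, the residuals are $e_t(\theta)=\sum_{j<t}\pi_j(\theta)y_{t-j}$, where $\pi_j$ and its first three derivatives are uniformly bounded by $C\beta^j$ for some $\beta<1$. Up to a constant, $\ell_t=-\log\sigma-e_t(\theta)^2/(2\sigma^2)$.

Put $W_T=1+\sum_{j<T}\beta^j|y_{T-j}|=\OP(1)$. Under $P^\infty_{\theta,\y}$, the future is driven by fresh Gaussian errors and by $e_T(\theta)$ and $e_{T-1}(\theta)$. So for $t>T$ and $j\le3$, the $L^p$ norms of $Y_t$ and of $\sup_\Theta\|\nabla^je_t\|$ are at most $C_pW_T$. This gives [S].

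At $\theta_0$, the first two derivatives of $\ell_t$ differ from their stationary versions by terms whose conditional $L^2$ norms are bounded by $CW_T^2$ times a geometrically decaying function of $t-T$. Taylor's theorem, the ergodic theorem and the martingale central limit theorem give Assumption \ref{a2}(1) and the expansion for $\y$ in Assumption \ref{a3}. With $f(\omega)=|\chi(e^{i\omega})|^2/(2\pi)$, the information is $\I=(4\pi)^{-1}\int_{-\pi}^\pi\nabla\log f\,(\nabla\log f)'\,d\omega$. Its last column is $(0,0,2/\sigma^2)'$.

Here $b_j(\theta)=\int_{-\pi}^\pi\cos(j\omega)f(\omega)\,d\omega$. The products $Y_tY_{t-j}$ are $(l+2)$-dependent, and all but boundedly many have mean $b_j(\theta)$. Both facts also hold for the future block given $\y$. With the moment bounds above, they give the moment conditions in Assumptions \ref{a1}(2) and \ref{a2}(2).

The map $b$ is injective, by uniqueness of the invertible spectral factor. Suppose the derivative of $f$ vanishes in the direction of a real polynomial $\dot\chi$ of degree at most two. Then $\mathrm{Re}(\dot\chi/\chi)=0$ on the unit circle. The ratio is analytic on the closed disc and real at zero, so $\dot\chi=0$. Hence $B$ has rank three and $\I$ is positive definite.

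\emph{Assumption \ref{a3}.} Take $\eta^+=\eta$. Under $\theta_0+u/\sqrt T$, the central limit theorem for $(l+2)$-dependent arrays gives $\sqrt T(\eta-b_0)\Rightarrow\N(Bu,\Sigma)$, and the means converge. By Bartlett's formula, $w'\Sigma w=4\pi\int g_w^2f^2$, where $g_w(\omega)=\sum_{j\le l}w_j\cos j\omega$. So $\Sigma$ is nonsingular.

Nourdin and Poly (2013) prove that a vector of multiple Wiener--It\^o integrals of fixed orders that converges in law to a non-degenerate Gaussian vector also converges in total variation. Centred Gaussian quadratic forms are such integrals of order two. So the convergence above holds in total variation, and the likelihood ratios are asymptotically those of the Gaussian shift. This is the required expansion, with $S_T=B'\Sigma^{-1}\sqrt T(\eta-b_0)$ and $\E=B'\Sigma^{-1}B$.

Since $\partial_\sigma f=2f/\sigma$, the Cauchy--Schwarz inequality gives
\[
\E_{33}=\max_{w\ne0}\frac{(2/\sigma)^2(\int g_wf)^2}{4\pi\int g_w^2f^2}\le\frac2{\sigma^2}=\I_{33}.
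\]
Equality would make $g_wf$ a nonzero constant. This is impossible, because both factors are trigonometric polynomials and $f$ has degree two at an interior $\theta_0$. So $\E_{33}<\I_{33}$.

\emph{Assumption \ref{a4}.} The one-step law is normal with variance $\sigma^2$. Let $x$ be $y_{T+1}$ standardized under $\theta_0$, and let $He_j$ be the Hermite polynomials. At $\theta_0$, the derivatives of the density, divided by the density, are as follows. The gradient is a combination of $He_1(x)$ and $He_2(x)$, in which $He_2$ has coefficient $v=(0,0,1/\sigma)'$. The Hessian is a combination of $He_1(x),\dots,He_4(x)$, in which $He_4$ has coefficient $vv'$.

By linear independence, there are bounded functions $\phi$ and $\psi$ of $x$ with $\EE[\phi He_j]=1\{j=2\}$ and $\EE[\psi He_j]=1\{j=4\}$ for $1\le j\le4$, under the standard normal law. They satisfy the three identities with $H=vv'$. Finally, $\I^{-1}v$ is a nonzero multiple of $(0,0,1)'$, so $\E_{33}<\I_{33}$ gives $(\I-\E)\I^{-1}v\ne0$.

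\end{document}
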